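\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}

\title{Optimal Remainders for the Higher Order Derivative Series\\ of SmoothGrad and VarGrad}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SmoothGrad and VarGrad are the mean and the variance of a saliency map under input noise.
Seo et al.\ expanded them in partial derivatives of order at most $l$. For noise level $\sigma$ in dimension $d$, their bound on the SmoothGrad remainder has order $C(\sigma d)^{l+1}$, where $C$ bounds the partial derivatives of order $l+1$ on a ball.
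We determine the true size of the remainder under the same hypothesis.
First, it has order $C(\sigma\sqrt d)^{l+1}$ for both methods and for any number of samples.
Second, if the ball is centered at the input, our bounds are optimal within a factor $\sqrt7$, uniformly in all parameters.
The main tool is a Khintchine-type inequality for Taylor remainders, valid for all sign-symmetric noise.
We also correct the published series for VarGrad.
\end{abstract}

\section{Introduction}
A saliency map explains a prediction of a neural network by the gradient of a class score. SmoothGrad \citep{smilkov} and VarGrad \citep{adebayo} evaluate this gradient at noisy copies of the input and report its mean and its variance. \citet{seo} described both outputs as series of higher-order partial derivatives plus a remainder.

Such a description is informative only when the remainder is small. By the multinomial theorem, the bound in their Theorem~1 is the first of the two quantities
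\begin{equation}\label{eq:two}
\frac{C}{(l+1)!}\,\E\Big(\sum_{i=1}^d|Z_i|\Big)^{l+1},
\qquad
\frac{C}{(l+1)!}\,\E\Big|\sum_{i=1}^d Z_i\Big|^{l+1},
\end{equation}
where the $Z_i$ are independent $\mathcal N(0,\sigma^2)$ variables. The first grows like $d^{l+1}$ and the second like $d^{(l+1)/2}$. For images, the two differ by many orders of magnitude.

In this paper, we show that the second quantity is the correct one. Independence of the noise coordinates does not give this directly. The coefficients of a Taylor remainder depend on the noise and may align with its signs. Indeed, the statement is false for $l=0$, and it is false for every even $l$ if the ball in the hypothesis is replaced by a cube.

We make the following contributions:
\begin{itemize}
\item We bound the remainders of SmoothGrad and VarGrad by a multiple of $C(\sigma\sqrt d)^{l+1}$ for every $l\ge1$. The bounds hold for any sample size and need smoothness only on a ball.
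\item We prove the underlying inequality, with absolute constants, for all noise whose law is invariant under sign changes of the coordinates.
\item We give matching lower bounds and show that the shape of the domain matters.
\end{itemize}

\section{Notation}\label{sec:notation}
Let $S_c$ be the score of class $c$ and let $x\in\R^d$ be the input. Both methods act coordinatewise, so we fix one coordinate $M$ of $\nabla S_c$. For a multi-index $s$, the symbols $|s|$, $s!$, $y^s$ and $D^s$ have their usual meaning. We write $\Delta$ for the Laplacian, $\|y\|$ for the Euclidean norm and $\|y\|_1=\sum_i|y_i|$.

The set $\B$ is a fixed closed Euclidean ball containing $x$. We call it \emph{centered} if its center is $x$, and we allow $\B=\R^d$ as a centered ball. For $S_c\in C^{l+2}(\B)$, put
\begin{equation}
C=\sup_{|s|=l+1,\ y\in\B}|D^sM(y)|,\qquad
T(y)=\sum_{|s|\le l}\frac{D^sM(x)}{s!}y^s,\qquad
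\rho(y)=M(x+y)-T(y).
\end{equation}
We always assume $C<\infty$.

The noise vectors $\epsilon,\epsilon_1,\dots,\epsilon_n$ are independent with law $\mathcal N(0,\sigma^2I_d)$. Let $\Omega$ be the event that $x+\epsilon_k\in\B$ for all $k\le n$, which is the condition imposed by \citet{seo}. Errors are measured by $\|X\|_\Omega=(\E[X^2\one_\Omega])^{1/2}$.

Finally, let $w_m(y)=|y_1+\dots+y_d|^m/m!$, with $w_0=1$, and
\begin{equation}
\Lambda_1=\E\,w_{l+1}(\epsilon)=\frac{(\sigma\sqrt d)^{l+1}}{2^{(l+1)/2}\,\Gamma\!\left(\frac{l+3}2\right)},
\qquad
\Lambda_2=\big(\E\,w_{l+1}(\epsilon)^2\big)^{1/2}=\frac{\sqrt{(2l+1)!!}}{(l+1)!}(\sigma\sqrt d)^{l+1}.
\end{equation}
The second quantity in Equation~\ref{eq:two} is $C\Lambda_1$.

\section{Related Works}
\subsection{Previous Works On Noise And Remainders}\label{sec:previous}
\paragraph{Theory of Noise-adding Methods}
The closest work is \citet{seo}. Later studies relate SmoothGrad to LIME \citep{agarwal}, treat it as Monte Carlo mollification \citep{zhou}, or describe it as a band-pass filter \citep{mehrpanah}. We know of no later determination of the remainder of the derivative series.

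\paragraph{Bias of Gaussian Smoothing}
In derivative-free optimization, the smoothing error is bounded through Euclidean operator norms of derivatives \citep{nesterov,berahas}. The operator norm of order $l+1$ can equal $Cd^{(l+1)/2}$, and multiplying it by $\E\|\epsilon\|^{l+1}$ gives $d^{l+1}$ again. \citet{koltchinskii} work with moments of a general norm of the noise. The norm that corresponds to $C$ is $\|\cdot\|_1$, which leads to the first quantity in Equation~\ref{eq:two}.

A better estimate is classical when $\B=\R^d$. Taylor's formula in time for the heat equation gives, with $p=\lceil l/2\rceil$,
\begin{equation}\label{eq:heat}
\E\rho(\epsilon)=\int_0^{\sigma^2}\frac{(\sigma^2-t)^{p-1}}{2^p(p-1)!}\,\E\big[(\Delta^p\rho)(\sqrt t\,\epsilon/\sigma)\big]\,dt .
\end{equation}
For odd $l$ we have $|\Delta^p\rho|\le Cd^p$, so $|\E\rho(\epsilon)|\le C\Lambda_1$. We claim no novelty for this case. For even $l$ we have $|\Delta^p\rho(y)|\le Cd^p\|y\|_1$, which gives only $\sqrt d\,C\Lambda_1$.

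\paragraph{Higher-order Concentration}
Expansions of a Gaussian variance in derivatives are classical \citep{houdre}. \citet{adamczak} and \citet{bobkov} control fluctuations through a top-order derivative together with averages of the lower-order ones. These averages are inputs to their theorems, whereas we must bound them from $C$ alone. Inserting the estimates above gives order $d^{l/2+1}$ for the standard deviation of $\rho(\epsilon)$.

\subsection{Brief Reviews On The Three Methods}
\paragraph{Saliency Map}
The saliency map \citep{simonyan} is $\nabla S_c(x)$, whose chosen coordinate is $M(x)$.
\paragraph{SmoothGrad}
SmoothGrad returns $\hat M=\frac1n\sum_kM(x+\epsilon_k)$. Let $\hat T$ be the same average of the values $T(\epsilon_k)$. The remainder in Theorem~1 of \citet{seo} is
\begin{equation}
R=\hat M-\hat T=\frac1n\sum_{k=1}^n\rho(\epsilon_k).
\end{equation}
\paragraph{VarGrad}
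VarGrad returns $\widetilde M=\frac1n\sum_kM(x+\epsilon_k)^2-\hat M^2$. Let $\widetilde T$ be the same sample variance of the values $T(\epsilon_k)$. We measure the remainder in the units of $M$:
\begin{equation}
\widetilde R=\widetilde M^{1/2}-\widetilde T^{1/2}.
\end{equation}

\section{Rethinking the Remainder with Sign Symmetry}
\subsection{Motivation}
The loss in Equation~\ref{eq:heat} comes from the functions $h=D^s\rho$ with $|s|=l$. Their partial derivatives are bounded by $C$, and a function with only this property, such as $C\|y\|_1$, can have mean of order $C\sigma d$. For $l\ge1$, however, $h$ is itself a partial derivative of a function with bounded second derivatives. Replacing $h$ by a difference quotient with step $a$ costs about $Ca$. The noise changes the mean of that quotient by at most about $C\sigma^2d/a$. The choice $a=\sigma\sqrt d$ therefore gives $C\sigma\sqrt d$.

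This balancing is the idea of Landau's inequality \citep{landau}. It requires a step along one coordinate that is as long as the whole noise vector. We show that a ball always has room for it, provided the step shrinks near the boundary. We then compare $\rho$ with $w_{l+1}$, one Fourier--Walsh coefficient at a time. This answers three questions:
\begin{itemize}
\item How large are the two remainders?
\item Which property of the noise makes them small?
\item Can the bounds be lowered further?
\end{itemize}
The statements follow, and all proofs are in the Appendix.

\subsection{The SmoothGrad Remainder Has Order $(\sigma\sqrt d)^{l+1}$}
We use the constants
\begin{equation}
\kappa=\begin{cases}1,& l\text{ odd},\\ \min\{\sqrt d,\sqrt{3\pi/2}\},& l\text{ even},\end{cases}
\qquad
K=\begin{cases}\sqrt7,&\B\text{ centered},\\ 34^{l+1}(l+1)!,&\text{otherwise}.\end{cases}
\end{equation}
Let $V=\Var T(\epsilon)$. It is computed in Equation~\ref{eq:V}.

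\begin{theorem}\label{thm:sg}
Let $l,n\ge1$ and $S_c\in C^{l+2}(\B)$. On $\Omega$,
\begin{equation}\label{eq:sg}
\hat M=\sum_{p=0}^{\lfloor l/2\rfloor}\frac{\sigma^{2p}}{2^pp!}\Delta^pM(x)+\zeta+R,
\qquad \|R\|_\Omega\le KC\Lambda_2,
\end{equation}
where the sampling error $\zeta=\hat T-\E\hat T$ has mean zero and variance $V/n$. If $\B$ is centered, then
\begin{equation}\label{eq:sgsharp}
\|R\|_\Omega^2\le C^2\Big[\Big(1-\frac1n\Big)\kappa^2\Lambda_1^2+\frac7n\Lambda_2^2\Big].
\end{equation}
If $\B=\R^d$, then almost surely $\lim_{n\to\infty}|R|=|\E\rho(\epsilon)|\le\kappa C\Lambda_1$.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:sg}.
\end{proof}

\subsection{The VarGrad Remainder Has The Same Order}
\begin{theorem}\label{thm:vg}
Let $l,n\ge1$ and $S_c\in C^{l+2}(\B)$. On $\Omega$ we have $\widetilde M^{1/2}=V^{1/2}+\widetilde\zeta+\widetilde R$, where $\widetilde\zeta=\widetilde T^{1/2}-V^{1/2}$,
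\begin{equation}\label{eq:V}
V=\sum_{1\le|s|\le l}\frac{\sigma^{2|s|}}{s!}
\bigg\{\sum_{0\le2p\le l-|s|}\frac{\sigma^{2p}}{2^pp!}\Delta^pD^sM(x)\bigg\}^2,
\end{equation}
and
\begin{equation}\label{eq:vg}
\|\widetilde R\|_\Omega\le\sqrt{1-\frac1n}\;KC\Lambda_2,
\qquad
\big(\E\widetilde\zeta^{\,2}\big)^{1/2}\le(3^l+1)\sqrt{V/n}.
\end{equation}
If $\B=\R^d$, then almost surely $\lim_{n\to\infty}|\widetilde M-V|\le2\sqrt{7V}\,C\Lambda_2+7C^2\Lambda_2^2$.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:vg}.
\end{proof}

\subsection{Sign Symmetry Of The Noise Is Enough}
A random vector is \emph{sign-symmetric} if its law is unchanged when any one coordinate is negated. Its coordinates may be dependent and differently distributed.

\begin{theorem}\label{thm:sym}
Let $l\ge1$, let $\B$ be centered, and let $S_c\in C^{l+2}(\B)$. Let $\xi$ be sign-symmetric, with $x+\xi\in\B$ almost surely and $\E\|\xi\|^{2l+2}<\infty$. Then
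\begin{equation}
|\E\rho(\xi)|\le\frac{\sqrt6\,C}{(l+1)!}\,\E\Big|\sum_i\xi_i\Big|^{l+1},
\qquad
\E\rho(\xi)^2\le\frac{7C^2}{((l+1)!)^2}\,\E\Big|\sum_i\xi_i\Big|^{2l+2}.
\end{equation}
For odd $l$, the factor $\sqrt6$ can be omitted.
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:sym}.
\end{proof}

\subsection{The Bounds Are Optimal}
\begin{theorem}\label{thm:opt}
Let $l,n,d\ge1$ and $\sigma>0$. The suprema below are over smooth scores with $C\le1$, and $c_l>0$ depends only on $l$.
\begin{enumerate}
\item[(a)] If $\B=\R^d$, then
\[
\sup|\E\rho(\epsilon)|\ge\Lambda_1,\qquad
\sup\E R^2\ge\Big(1-\frac1n\Big)\Lambda_1^2+\frac1n\Lambda_2^2,\qquad
\sup\E\widetilde R^2\ge\Big(1-\frac1n\Big)\Lambda_2^2 .
\]
For any ball with $\Pr(\Omega)\ge1/2$, we have $\sup\|R\|_\Omega\ge c_l(\sigma\sqrt d)^{l+1}$.
\item[(b)] If $\B=\R^d$ and $l=2$, then $\liminf_{d\to\infty}\sup|\E\rho(\epsilon)|/\Lambda_1\ge\sqrt{\pi/2}$.
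\item[(c)] Let $l$ be even, and replace $\B$ by the cube with center $x$ and half-width $\sigma\sqrt{2\log(4nd)}$. Then $\Pr(\Omega)\ge1/2$, but
\[
\sup\|R\|_\Omega\ge c_l\sqrt{\frac d{\log(4nd)}}\;(\sigma\sqrt d)^{l+1}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Deferred to Appendix~\ref{app:opt}.
\end{proof}

\begin{table}[ht]
\centering
\caption{Growth in $d$ of remainder bounds for fixed $l\ge1$, with the factor $C\sigma^{l+1}$ omitted. The column ``Ball?'' shows whether the estimate uses $C$ on a ball only. The second row is derived in Section~\ref{sec:previous}.}
\label{tab:compare}
\medskip
\small
\begin{tabular}{lcccc}
\toprule
Method & Mean, odd $l$ & Mean, even $l$ & Standard deviation & Ball?\\
\midrule
Termwise bound, as in \citet{seo} & $d^{l+1}$ & $d^{l+1}$ & $d^{l+1}$ & $\surd$\\
Heat equation and concentration & $d^{(l+1)/2}$ & $d^{l/2+1}$ & $d^{l/2+1}$ & $\times$\\
Theorems \ref{thm:sg} and \ref{thm:vg} (optimal) & $d^{(l+1)/2}$ & $d^{(l+1)/2}$ & $d^{(l+1)/2}$ & $\surd$\\
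\bottomrule
\end{tabular}
\end{table}

\section{Discussions}
\subsection{Observations on the Theorems}
\paragraph{SmoothGrad}
The series in Equation~\ref{eq:sg} is that of \citet{seo}, written with Laplacians. Their bound makes the remainder smaller than $\delta$ for $\sigma$ up to order $(\delta/C)^{1/(l+1)}/d$. Theorem~\ref{thm:sg} extends this range to order $(\delta/C)^{1/(l+1)}/\sqrt d$. No other formula in the derivatives of $M$ at $x$ of order at most $l$ can do better. In the examples for Theorem~\ref{thm:opt}(a) all these derivatives vanish, so such a formula cannot distinguish $M$ from $-M$.

\paragraph{VarGrad}
Theorem~2 of \citet{seo} omits the covariances between distinct monomials whose degrees have the same parity, and these need not vanish. Take $d=1$, $l=4$ and $M(x+y)=y+y^3$, so that $C=0$. Their formula gives $\sigma^2+15\sigma^6$. The variance is $\sigma^2+6\sigma^4+15\sigma^6$, in agreement with Equation~\ref{eq:V}. Their term $R_1$ has order $d^{l+1}$, but it likewise counts only the diagonal part of $\Var\rho(\epsilon)$. Theorem~\ref{thm:vg} establishes this order for the whole variance. Their observation that the value $M(x)$ does not enter VarGrad remains valid.

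\subsection{Comparison with Previous Bounds}
Table~\ref{tab:compare} collects the orders. Consider an input of size $299\times299\times3$, with $l=2$ and $n\to\infty$. Our SmoothGrad bound is smaller than that of \citet{seo} by a factor of more than $2\times10^7$. It is smaller than the bound from Equation~\ref{eq:heat} by a factor of more than $230$.

Theorem~\ref{thm:opt}(c) explains the second gap. For $n$ polynomial in $d$, an argument that uses derivative bounds only on a typical cube around the samples cannot improve $d^{l/2+1}$ by more than a logarithmic factor. The improvement comes from points of the ball that have one very large coordinate, although the samples are unlikely to come near them.

\subsection{Limitations}
We do not determine the best constant for the mean when $l$ is even. For $l=2$ and $d\to\infty$ it lies between $\sqrt{\pi/2}$ and $\sqrt{3\pi/2}$. We do not claim that $\sqrt7$ is best possible, and the constant for off-center balls is crude. As in \citet{seo}, the score must be smooth on $\B$, which excludes ReLU networks with a kink there. Our upper bounds do not need the score to be squashed into $(0,1)$. On a bounded domain, our examples can be brought into this range by an affine rescaling, which leaves $R/C$ unchanged.

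\section{Conclusions}
The derivative series of SmoothGrad and VarGrad have worst-case remainder of order $C(\sigma\sqrt d)^{l+1}$. This halves the exponent of the dimension in the bound of \citet{seo}, under the same smoothness hypothesis. On a centered ball, functions of the single variable $y_1+\dots+y_d$ are extremal up to an absolute constant, for every $l\ge1$ and all sign-symmetric noise.

\appendix
\section{Notation Table}
Table~\ref{tab:notation} lists the symbols used only in the proofs.

\begin{table}[ht]
\centering
\caption{Symbols used in the Appendix}
\label{tab:notation}
\medskip
\begin{tabular}{c|p{0.78\textwidth}}
$q$ & The order $l+1$, so that $q\ge2$\\
$B$ & The ball $\B-x$, which contains $0$; it is centered if its center is $0$\\
$\cF_m$ & The functions in $C^m(B)$ whose partial derivatives of order less than $m$ (including order $0$) vanish at $0$, and whose partial derivatives of order $m$ lie in $[-1,1]$\\
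$\theta$, $\theta v$ & A uniform vector in $\{-1,1\}^d$, and its coordinatewise product with $v$\\
$\overline f(v)$ & The sign average $\E_\theta f(\theta v)$\\
$\partial_I$, $v^I$ & $\prod_{i\in I}\partial_i$ and $\prod_{i\in I}v_i$, for $I\subseteq\{1,\dots,d\}$\\
$v[I,u]$ & The vector $v$ with $v_i$ replaced by $u_iv_i$ for $i\in I$; written $v[i,u]$ if $I=\{i\}$\\
$e_i$ & The $i$-th standard basis vector\\
$\Sigma$, $P$, $Q$ & $\Sigma(y)=y_1+\dots+y_d$, \ $P=\Sigma^q/q!$, \ $Q=\sgn(\Sigma)\,\Sigma^q/q!$
\end{tabular}
\end{table}

\section{Lemmata}
We use three immediate facts. The function $\rho/C$ belongs to $\cF_q$ if $C>0$, and $\rho=0$ if $C=0$. The operator $D^s$ maps $\cF_m$ into $\cF_{m-|s|}$. By Taylor's theorem,
\begin{equation}\label{eq:crude}
|f(y)|\le\|y\|_1^m/m!\qquad(f\in\cF_m,\ y\in B).
\end{equation}

\begin{lemma}\label{lem:key}
If $B$ is centered and $f\in\cF_2$, then $|\overline{\partial_if}(v)|\le\sqrt3\,\|v\|$ for all $i$ and all $v\in B$.
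\end{lemma}
\begin{proof}
We may assume $i=1$, $v=(b,z)$ with $b\ge0$, and $r=\|v\|>0$. The function $F(y)=\E_\theta[\theta_1f(\theta y)]$ belongs to $\cF_2$. It is odd in the first coordinate and even in each of the others, and $\partial_1F=\overline{\partial_1f}$. For $(a,y)\in B$ with $a\ge0$, define
\[
\Psi(a,y)=\int_0^1\partial_1F(\lambda a,y)\,d\lambda .
\]
Then $\Psi(0,0)=0$, and $\Psi(a,y)=F(a,y)/a$ for $a>0$. We have
\begin{equation}\label{eq:psi}
|\partial_a\Psi|\le\frac12,\qquad|\Psi-\partial_1F|\le\frac a2,\qquad|\partial_{y_j}\Psi|\le\frac{|y_j|}a .
\end{equation}
The first two bounds follow from the integral. The third holds because $\partial_{y_j}F$ vanishes at $y_j=0$ and $|\partial_{y_j}^2F|\le1$.

Put $a_0=\max\{b,r/\sqrt3\}$ and $a(t)=\min\{a_0,(r^2-t^2\|z\|^2)^{1/2}\}$ for $0\le t\le1$. This function is nonincreasing from $a_0$ to $b$ and is positive for $t<1$. Move along the first axis from $(0,0)$ to $(a_0,0)$, and then along $t\mapsto(a(t),tz)$ to $v$. Every point of this path has norm at most $r$, so it lies in $B$. By Equation~\ref{eq:psi} and the substitution $u=(r^2-t^2\|z\|^2)^{1/2}$,
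\begin{align*}
|\partial_1F(v)|&\le\frac{a_0}2+\frac{a_0-b}2+\int_0^1\frac{t\|z\|^2}{a(t)}\,dt+\frac b2\\
&=a_0+\int_b^r\frac{u\,du}{\min\{a_0,u\}}
=\frac{3a_0}2-b+\frac{r^2}{2a_0}.
\end{align*}
If $a_0=r/\sqrt3$, this equals $\sqrt3\,r-b$. If $a_0=b$, it is at most $r/2+\sqrt3\,r/2$.
\end{proof}

The next operator is a form of the zero-bias transformation of \citet{goldstein}. For a continuous function $\psi$ on a centered ball, set
\[
\cA_i\psi(v)=v_i^2\int_0^1\!\!\int_0^1t\,\psi(t\,v[i,u])\,du\,dt,\qquad\cA=\sum_{i=1}^d\cA_i .
\]
These operators are linear and preserve pointwise inequalities.

\begin{lemma}\label{lem:avg}
(i) If $B$ is centered and $F\in C^2(B)$ is even in each coordinate, then $F-F(0)=\sum_i\cA_i\partial_i^2F$. In particular, $\cA\overline{w_m}=\overline{w_{m+2}}$ for $m\ge0$.

(ii) If $\psi$ is continuous on $\R^d$ and positively homogeneous of degree $m\ge0$, then $\cA\psi$ is continuous and positively homogeneous of degree $m+2$, and $\E\cA\psi(\epsilon)=\frac{d\sigma^2}{m+2}\E\psi(\epsilon)$.
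\end{lemma}
\begin{proof}
(i) Since $\partial_iF$ vanishes where the $i$-th coordinate is zero,
\[
\frac d{dt}F(tv)=\sum_iv_i\,\partial_iF(tv)=\sum_itv_i^2\int_0^1\partial_i^2F(t\,v[i,u])\,du .
\]
Integrate over $t\in[0,1]$. The special case follows from $\partial_i^2\overline{w_{m+2}}=\overline{w_m}$.

(ii) By homogeneity,
$\cA_i\psi(v)=\frac{v_i}{m+2}\int_0^{v_i}\psi(v_1,\dots,v_{i-1},u,v_{i+1},\dots,v_d)\,du$.
Gaussian integration by parts in the $i$-th coordinate gives $\E\cA_i\psi(\epsilon)=\sigma^2\E\psi(\epsilon)/(m+2)$.
\end{proof}

\begin{lemma}\label{lem:mean}
Let $B$ be centered, $f\in\cF_q$, $0\le m\le q$ and $|s|=q-m$. Put $\psi(v)=\min\{\|v\|_1,\sqrt3\|v\|\}$. Then, on $B$,
\[
|\overline{D^sf}|\le\overline{w_m}\quad(m\text{ even}),\qquad
|\overline{D^sf}|\le\cA^{(m-1)/2}\psi\le\sqrt6\,\overline{w_m}\quad(m\text{ odd}).
\]
\end{lemma}
\begin{proof}
The case $m=0$ is the definition of $\cF_q$. If $m=1$, then $|s|=q-1\ge1$, so $D^sf=\partial_ig$ for some $i$ and some $g\in\cF_2$. Lemma~\ref{lem:key} and Equation~\ref{eq:crude} give $|\overline{D^sf}|\le\psi$. The inequality of \citet{szarek} states that $\E|\sum_i\theta_iv_i|\ge\|v\|/\sqrt2$. Hence $\psi\le\sqrt6\,\overline{w_1}$.

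If $m\ge2$, then $\overline{D^sf}$ is even in each coordinate and vanishes at $0$. By Lemma~\ref{lem:avg}(i),
\[
\overline{D^sf}=\sum_i\cA_i\overline{D^{s+2e_i}f}.
\]
The claim for $m$ now follows from the claim for $m-2$ and from $\cA\overline{w_{m-2}}=\overline{w_m}$.
\end{proof}

\begin{lemma}\label{lem:square}
If $B$ is centered and $f\in\cF_q$, then $\overline{f^2}\le7\,\overline{w_q^2}$ on $B$.
\end{lemma}
\begin{proof}
Fix $v\in B$. For a function $g$, let $g_I=\E_\theta[\theta^Ig(\theta v)]$ be its Fourier--Walsh coefficients. Parseval's identity reads $\overline{g^2}(v)=\sum_Ig_I^2$. Suppose $g\in C^{|I|}(B)$, and average $\theta^Ig(\theta v)$ over the signs indexed by $I$ only. The fundamental theorem of calculus, applied in each coordinate of $I$, gives
\begin{equation}\label{eq:walsh}
\sum_{J\supseteq I}g_J\,\theta^{J\setminus I}=\frac{v^I}{2^{|I|}}\int_{[-1,1]^I}\partial_Ig\big((\theta v)[I,u]\big)\,du .
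\end{equation}
Averaging over the remaining signs gives
\begin{equation}\label{eq:coef}
g_I=v^I\int_{[0,1]^I}\overline{\partial_Ig}\,(v[I,u])\,du .
\end{equation}

First let $|I|=q-m$ with $m\ge1$. If $m$ is even, then $\partial_IP=w_m$. Lemma~\ref{lem:mean} and Equation~\ref{eq:coef}, applied to $f$ and to $P$, give $f_I^2\le P_I^2$. If $m$ is odd, then $\partial_IQ=w_m$, where $Q\in C^{q-1}$. The same argument gives $f_I^2\le6Q_I^2$.

The other coefficients are treated as in the higher-order Efron--Stein inequality \citep[Theorem~1.8]{bobkov}. For $|I|=q$ and $g=f$, the right side of Equation~\ref{eq:walsh} has absolute value at most $|v^I|=|P_I|$. By Parseval's identity,
\[
\sum_{|J|\ge q}f_J^2\le\sum_{|I|=q}\ \sum_{J\supseteq I}f_J^2\le\sum_{|I|=q}P_I^2 .
\]
Adding these bounds yields $\overline{f^2}(v)\le\overline{P^2}(v)+6\,\overline{Q^2}(v)$. Finally, $P^2=Q^2=w_q^2$.
\end{proof}

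An off-center ball is not invariant under sign changes. For this case we use rotations about its axis instead.

\begin{lemma}\label{lem:off}
For any closed ball $B\ni0$ and any $f\in\cF_q$, we have $\E[f(\epsilon)^2\one_B(\epsilon)]\le(34^qq!\,\Lambda_2)^2$.
\end{lemma}
\begin{proof}
If $d\le3$, use Equation~\ref{eq:crude} and $\E\|\epsilon\|_1^{2q}\le(d\sigma)^{2q}(2q-1)!!\le3^q(q!\,\Lambda_2)^2$. Assume now that $d\ge4$.

\emph{Step 1: spherical means.} Let $H'$ be a subspace of codimension at most $2$, so that its dimension $N$ is at least $d/2$. Let $U'$ be uniform on its unit sphere. If $F$ is $C^2$ on a ball containing the disc $y_0+\{y\in H':\|y\|\le t\}$, the divergence theorem gives
\[
\frac d{dt}\E F(y_0+tU')=t\int_0^1\lambda^{N-1}\,\E\Delta_{H'}F(y_0+\lambda tU')\,d\lambda .
\]
The Laplacian $\Delta_{H'}$ along $H'$ is $\Delta$ minus at most two second derivatives along unit vectors. As a combination of the operators $\partial_i\partial_j$, it therefore has coefficients of total absolute value at most $3d\le6N$. Thus
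\begin{equation}\label{eq:radial}
\Big|\frac d{dt}\E F(y_0+tU')\Big|\le6t\sup_{i,j,\ 0\le u\le t}|\E\,\partial_i\partial_jF(y_0+uU')| .
\end{equation}

\emph{Step 2: conditioning.} Let $B$ have center $z$ and radius $r_0$. Choose a unit vector $e$ with $z\in\R e$, and put $H=e^\perp$. Write $\epsilon=y_0+rU$, where $y_0=\langle\epsilon,e\rangle e$ and $r=\|\epsilon-y_0\|$. The vector $U$ is uniform on the unit sphere of $H$ and is independent of $(y_0,r)$. Moreover, $\epsilon\in B$ exactly when $\|y_0-z\|^2+r^2\le r_0^2$.

Fix such a pair $(y_0,r)$ and put $L=r+\|y_0\|_1$. The unit sphere of $H$ has spectral gap $d-2\ge d/2$, so its Poincar\'e inequality gives
\begin{equation}\label{eq:poincare}
\Var F(y_0+tU)\le2t^2\max_i\E\big[\partial_iF(y_0+tU)^2\big]\qquad(F\in C^1(B),\ 0\le t\le r).
\end{equation}
We prove by induction on $m$ that
\begin{equation}\label{eq:claim}
\big(\E\big[D^sf(y_0+tU)^2\big]\big)^{1/2}\le(17L)^m\qquad(|s|=q-m,\ 0\le t\le r).
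\end{equation}
The case $m=0$ is immediate.

\emph{Step 3: the case $m=1$.} Here $h=D^sf$ equals $\partial_ig$ for some $g\in\cF_2$. Choose $\nu=\pm e_i$ with $\langle\nu,y_0-z\rangle\le0$. Choose a hyperplane $H'$ of $H$ orthogonal to $e_i$, and let $U'$ be the normalized projection of $U$ onto $H'$. It is uniform on the unit sphere of $H'$. For $a,u\ge0$ with $a^2+u^2\le r^2$,
\[
\|y_0+uU'+a\nu-z\|^2\le\|y_0-z\|^2+u^2+a^2\le r_0^2 .
\]
We may therefore define
\[
\Psi(a,u)=\int_0^1\E\,\partial_\nu g(y_0+uU'+\lambda a\nu)\,d\lambda
=\frac{\E g(y_0+a\nu+uU')-\E g(y_0+uU')}a,
\]
where the second form holds for $a>0$. The first form gives $|\partial_a\Psi|\le1/2$. The second, with Equation~\ref{eq:radial}, gives $|\partial_u\Psi|\le12u/a$. Move from $(0,0)$ to $(t,0)$, and then along the circle $a^2+u^2=t^2$ to $(0,t)$. This yields
\[
|\E h(y_0+tU')-h(y_0)|\le t+12\int_0^t\frac{u\,du}{\sqrt{t^2-u^2}}=13t .
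\]
Let $\tau$ be the component of $U$ normal to $H'$ within $H$. Then $\E\tau^2=1/(d-1)$ and $\|U-U'\|^2=2-2\sqrt{1-\tau^2}\le2\tau^2$. Hence $\E\|U-U'\|_1\le\sqrt{2d/(d-1)}\le2$. The function $h$ vanishes at $0$ and is $1$-Lipschitz for $\|\cdot\|_1$, so
\[
|\E h(y_0+tU)|\le\|y_0\|_1+15t .
\]
By Equation~\ref{eq:poincare}, the standard deviation of $h(y_0+tU)$ is at most $\sqrt2\,t$. This proves Equation~\ref{eq:claim} for $m=1$.

\emph{Step 4: conclusion.} Let $m\ge2$. Equations \ref{eq:crude} and \ref{eq:radial}, with $H'=H$, bound the mean in Equation~\ref{eq:claim}, and Equation~\ref{eq:poincare} bounds the standard deviation. By the induction hypothesis, the left side of Equation~\ref{eq:claim} is at most
\[
L^m+3L^2(17L)^{m-2}+\sqrt2\,L(17L)^{m-1}\le(17L)^m .
\]
Taking $m=q$ and $t=r$, and averaging over $(y_0,r)$, gives $\E[f(\epsilon)^2\one_B(\epsilon)]\le17^{2q}\,\E L^{2q}$. Since $L\le\|\epsilon\|+\sqrt d\,|\langle\epsilon,e\rangle|$, Minkowski's inequality gives
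\[
\E L^{2q}\le(2\sigma\sqrt d)^{2q}(2q-1)!!=4^q(q!\,\Lambda_2)^2. \qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:sg}}\label{app:sg}
\begin{proof}
The moment $\E\epsilon^s$ vanishes unless $s=2\beta$, and $\E\epsilon^{2\beta}/(2\beta)!=(\sigma^2/2)^{|\beta|}/\beta!$. The polynomial $D^sT$ is the Taylor polynomial of $D^sM$ of degree $l-|s|$. By the multinomial theorem,
\begin{equation}\label{eq:poly}
\E D^sT(\epsilon)=\sum_{0\le2p\le l-|s|}\frac{\sigma^{2p}}{2^pp!}\Delta^pD^sM(x).
\end{equation}
The case $s=0$ gives the identity in Equation~\ref{eq:sg}. Independence gives $\Var\zeta=V/n$.

Let $Y=\rho(\epsilon)$ if $\epsilon\in B$ and $Y=0$ otherwise, and define $Y_k$ from $\epsilon_k$ in the same way. On $\Omega$ we have $R=\frac1n\sum_kY_k$. Therefore
\begin{equation}\label{eq:split}
\|R\|_\Omega^2\le\Big(1-\frac1n\Big)(\E Y)^2+\frac1n\E Y^2\le\E Y^2 .
\end{equation}
If $B$ is centered, then $B$ and the law of $\epsilon$ are invariant under sign changes. Lemma~\ref{lem:square} then gives $\E Y^2=\E[\overline{\rho^2}(\epsilon)\one_B(\epsilon)]\le7C^2\Lambda_2^2$. Otherwise we use Lemma~\ref{lem:off}. In both cases
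\begin{equation}\label{eq:Y}
\E Y^2\le K^2C^2\Lambda_2^2,
\end{equation}
which completes the proof of Equation~\ref{eq:sg}.

For centered $B$ we also have $\E Y=\E[\overline\rho(\epsilon)\one_B(\epsilon)]$. If $l$ is odd, Lemma~\ref{lem:mean} with $m=q$ gives $|\E Y|\le C\Lambda_1$. If $l$ is even, it gives $|\E Y|\le C\,\E\cA^{l/2}\psi(\epsilon)$. Both $\psi$ and $\overline{w_1}$ are homogeneous of degree one, and $\Lambda_1=\E\cA^{l/2}\overline{w_1}(\epsilon)$. By Lemma~\ref{lem:avg}(ii),
\[
\frac{\E\cA^{l/2}\psi(\epsilon)}{\Lambda_1}=\frac{\E\psi(\epsilon)}{\E w_1(\epsilon)}
\le\frac{\min\{d\sigma\sqrt{2/\pi},\ \sigma\sqrt{3d}\}}{\sigma\sqrt{2d/\pi}}=\kappa .
\]
Thus $|\E Y|\le\kappa C\Lambda_1$, and Equation~\ref{eq:split} gives Equation~\ref{eq:sgsharp}. The last assertion follows from the strong law of large numbers.
\end{proof}

\section{Proof of Theorem \ref{thm:vg}}\label{app:vg}
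\begin{proof}
Expand $T(\epsilon)$ in the orthonormal Hermite polynomials of $\epsilon/\sigma$. By Gaussian integration by parts, the coefficient with index $s$ is $\sigma^{|s|}\E D^sT(\epsilon)/\sqrt{s!}$. Parseval's identity and Equation~\ref{eq:poly} give Equation~\ref{eq:V}.

The sample standard deviation is a seminorm on $\R^n$. Hence, on $\Omega$, the quantity $\widetilde R^2$ is at most the sample variance of $Y_1,\dots,Y_n$. That sample variance has mean $(1-1/n)\Var Y$. Equation~\ref{eq:Y} now gives the first bound in Equation~\ref{eq:vg}.

If $V=0$, then $\widetilde\zeta=0$. Otherwise let $X_k=T(\epsilon_k)-\E T(\epsilon)$ and $W=\frac1n\sum_kX_k^2$. Since $\widetilde T=W-\zeta^2$,
\[
|\widetilde\zeta|\le|\widetilde T^{1/2}-W^{1/2}|+|W^{1/2}-V^{1/2}|\le|\zeta|+\frac{|W-V|}{\sqrt V}.
\]
By hypercontractivity, a polynomial $X$ of degree at most $l$ in Gaussian variables satisfies $\E X^4\le9^l(\E X^2)^2$ \citep[Chapters 9 and 11]{odonnell}. Thus $\E(W-V)^2\le9^lV^2/n$, and the second bound follows.

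If $\B=\R^d$, then $\widetilde M\to\Var M(x+\epsilon)$ almost surely. By the Cauchy--Schwarz inequality, this limit differs from $V$ by at most $2\sqrt{V\Var Y}+\Var Y$. Apply Equation~\ref{eq:Y} with $K=\sqrt7$.
\end{proof}

\section{Proof of Theorem \ref{thm:sym}}\label{app:sym}
\begin{proof}
The expectations are finite by Equation~\ref{eq:crude}. Sign symmetry gives $\E g(\xi)=\E\overline g(\xi)$ for each of $g=\rho$, $\rho^2$, $w_q$ and $w_q^2$. Evaluate Lemma~\ref{lem:mean} (with $m=q$) and Lemma~\ref{lem:square} at $v=\xi$, and take expectations.
\end{proof}

\section{Proof of Theorem \ref{thm:opt}}\label{app:opt}
\begin{proof}
We may take $x=0$. Any smooth function can serve as $M$, since its integral along the chosen coordinate is a smooth score.

(a) Let $G$ be a function on $\R$ whose derivatives of order less than $q$ vanish at $0$, and let $M=G\circ\Sigma$. Then $T=0$. The choice $G^{(q)}=1$ gives $M=P$ and $C=1$. The choice $G^{(q)}(t)=\tanh(t/\delta)$ gives $C\le1$ and $|M|\le w_q$, and $M\to Q$ pointwise as $\delta\downarrow0$. By dominated convergence, we may test the suprema on $P$ and $Q$. One of these functions is $w_q$ and the other is $\sgn(\Sigma)w_q$.

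For $\rho=w_q$ we have $\E\rho(\epsilon)=\Lambda_1$ and $\E R^2=(1-1/n)\Lambda_1^2+\Lambda_2^2/n$. For $\rho=\sgn(\Sigma)w_q$ the mean is zero, so $\E\widetilde R^2=\E\widetilde M=(1-1/n)\Lambda_2^2$.

Now suppose $\Pr(\Omega)\ge1/2$ and take $\rho=w_q$. We have $\Pr(|\Sigma(\epsilon_1)|\le0.3\,\sigma\sqrt d)\le0.6/\sqrt{2\pi}<1/4$. Since the samples are exchangeable,
\[
\|R\|_\Omega\ge\E[R\one_\Omega]=\E[w_q(\epsilon_1)\one_\Omega]\ge\frac{(0.3\,\sigma\sqrt d)^q}{4\,q!}.
\]

(b) Let $g(y)=\|y\|^3/3-\sum_i|y_i|^3/6$. This function is $C^2$ with Lipschitz second derivatives, and its derivatives of order at most two vanish at $0$. Put $u=y/\|y\|$. For distinct $i,j,k$, almost everywhere,
\[
\partial_i^3g=3u_i-u_i^3-\sgn u_i,\qquad
\partial_i^2\partial_jg=u_j(1-u_i^2),\qquad
\partial_i\partial_j\partial_kg=-u_iu_ju_k .
\]
All three lie in $[-1,1]$. Mollifications of $g$ therefore have $C\le1$. Their Taylor remainders converge pointwise to $g$ and are dominated by Equation~\ref{eq:crude}. Hence
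\[
\sup|\E\rho(\epsilon)|\ge\E g(\epsilon)\ge\frac{\sigma^3}3\big(d^{3/2}-\sqrt{2/\pi}\,d\big).
\]
Divide by $\Lambda_1=\sqrt{2/\pi}\,\sigma^3d^{3/2}/3$ and let $d\to\infty$.

(c) Let $b=\sigma\sqrt{2\log(4nd)}$. A union bound gives $\Pr(\Omega)\ge1-2nd\,e^{-b^2/(2\sigma^2)}=1/2$. Take $M(y)=\|y\|^{l+2}$, a homogeneous polynomial with $T=0$. For $|s|=l+1$,
\[
D^sM(y)=\sum_jy_j\,D^{s+e_j}M .
\]
The constant $D^{s+e_j}M$ vanishes unless $s+e_j=2\beta$ for a multi-index $\beta$, which happens for at most one $j$. In that case it equals $(l/2+1)!\,(2\beta)!/\beta!\le((l+2)!)^2$. Thus $C\le((l+2)!)^2\,b$ on the cube.

The Chernoff bound for the chi-square law gives $\Pr(\|\epsilon_1\|^2\le d\sigma^2/50)\le(e/50)^{d/2}<1/4$. As in (a),
\[
\|R\|_\Omega\ge\E\big[\|\epsilon_1\|^{l+2}\one_\Omega\big]\ge\frac14\Big(\frac{d\sigma^2}{50}\Big)^{l/2+1}.
\]
Dividing $M$ by $((l+2)!)^2\,b$ proves the claim.
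\end{proof}

\end{document}
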